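# A Cube-Root Law for Strategyproof Linear Regression on Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents with squared loss report the labels of a $d$-parameter regression, the best truthful approximation to least squares is $d+1$ on the worst design, with or without randomization (Huang et al., 2026). We ask what truthfulness costs on a *typical* design, with Gaussian features and arbitrary, unbounded labels. For $d\ll n\le d^2$, the optimal ratio is $1+\widetilde\Theta((d/n)^{1/3})$. The upper bound comes from a mechanism without money that is exactly strategyproof in expectation, and the lower bound holds for every such mechanism. Randomization is essential: deterministic mechanisms have ratio $1+\Omega(1/\log(n/d))$. Finally, no number of agents brings the ratio below $1+\Omega(d^{-1/2})$.

## 1 Introduction

People who supply the labels for a model often care about what it predicts for them. Under ordinary least squares (OLS), they can pull their own predictions toward their true labels by exaggerating. A strategyproof rule removes this incentive and gives up some accuracy in return.

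Huang et al. (2026) determine how much accuracy is lost in the worst case. With $d$ coefficients and squared individual loss, the optimal approximation ratio is $d+1$, and lotteries do no better than deterministic rules. Their hard designs are special, however: they contain only $d+1$ distinct feature vectors.

Features are public, so a designer sees the design before choosing a mechanism. The relevant quantity is then the best ratio for that design. We ask what it is for most designs. We randomize only the features. The labels remain worst-case and may depend on the features, and truthfulness must hold exactly at every profile.

**Our results.** Write the optimal ratio on a design $X$ as $1+\mathcal E(X)$. Table 1 collects our bounds on the *excess* $\mathcal E(X)$.

First, we construct a mechanism with excess $O((\frac dn\log\frac nd)^{1/3})$ (Theorem 3.4). It computes a robust fit that is monotone in each agent's report. It then adds noise whose variance at each agent's features plays the role of that agent's payment.

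Next, we prove that the exponent $1/3$ is optimal (Theorem 4.2). Accuracy forces a mechanism to respond to moderately rare outliers, and keeping those agents honest requires variance. The same argument gives a floor of order $d^{-1/2}$ for every sample size. Deterministic mechanisms have excess $\Omega(1/\log(n/d))$ (Theorem 4.3), so randomization does help under squared loss on typical designs.

Finally, when $n=O(d)$, the price is $n/(n-d)$ up to a logarithm (Theorem 5.1). On a typical design, a large price therefore reflects a shortage of spare observations. With enough observations, the price tends to one as the dimension grows.

**Table 1.** Bounds on $\mathcal E(X)$ that hold with high probability for Gaussian $X$, up to absolute constants. Here $K$ is a large constant, $\nu=n-d$, and $n_\star=\Theta(d^2/\log d)$.

| Number of agents | Lower bound | Upper bound |
|---|---|---|
| $d+\log d\le n\le Kd$ | $(n/\nu)/\log(en/\nu)$ | $n/\nu$ |
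| $Kd\le n\le n_\star$ | $(d/n)^{1/3}$ | $(d/n)^{1/3}\log^{1/3}(n/d)$ |
| $n>n_\star$ | $(d/n)^{1/3}+d^{-1/2}$ | $d^{-1/3}\log^{2/3}d$ |

The bounds agree up to logarithms for $n\le d^2$. For much larger $n$ we do not determine the exponent.

### 1.1 Related work

**Strategic regression.** Dekel et al. (2010) and Chen et al. (2018) show that absolute-loss minimization is group-strategyproof. The closest work is Huang et al. (2026), whose model and quadratic envelope formula we use. Under squared individual loss, their guarantee is $d+1$ on every design.

**Variance as a payment.** A quadratic-loss agent treats variance like a monetary charge. This idea appears in stochastic delegation (Kováč and Mylovanov, 2009), and our charges follow the payment identity of Myerson (1981). The difficulty here is that one $d\times d$ covariance matrix must deliver $n$ different charges. Our robust fit is a rank-based relative of Huber's (1964) estimator.

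**Ellipsoid fitting and fingerprinting.** Prescribing those variances is a version of random ellipsoid fitting (Saunderson et al., 2012). See Bandeira et al. (2023) for feasibility with quadratically many points, and Misiakiewicz and Wen (2026), de la Cerda et al. (2026), and Koehler and Sohn (2026) for sharp thresholds. The last of these also uses a nuclear-norm lower bound. We prove the variant we need, which is uniform over the prescribed values. Our lower bound adapts the fingerprinting method of differential privacy (Bun et al., 2014; Dwork et al., 2015), with incentive constraints in place of privacy constraints.

## 2 Model and preliminaries

**Data.** Agent $i\in[n]$ has public features $x_i\in\mathbb R^d$ and a private label $y_i\in\mathbb R$. The design $X$ has rows $x_i^\top$ and full column rank. Let $H$ be the orthogonal projector onto $L=\operatorname{col}(X)$ and let $\beta^\star$ be the OLS coefficients. Put
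$$r=(I-H)y,\qquad R^2=\|r\|^2=\operatorname{OPT}(y),\qquad \tau=d/n.$$
For $T\subseteq[n]$, $X_T$ is a row submatrix and $H_T$ is a principal submatrix. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_*$ is the nuclear norm.

**Incentives and price.** A mechanism measurably maps reports to random coefficients $\beta\in\mathbb R^d$, with predictions $Z=X\beta$. It is *strategyproof in expectation* (SPIE) if, for all $i$, $y$, and $t$,
$$\mathbb E(Z_i(y)-y_i)^2\le\mathbb E(Z_i(t,y_{-i})-y_i)^2.$$
Since $\|Z-y\|^2=R^2+\|Z-Hy\|^2$, it is a $(1+\varepsilon)$-approximation exactly when
$$\mathbb E\|Z(y)-Hy\|^2\le\varepsilon R^2\quad\text{for every }y\in\mathbb R^n.$$
We then say it has *excess* at most $\varepsilon$. Let $\mathcal E(X)$ be the infimum of the excess over SPIE mechanisms for $X$.

**Random designs.** The rows of $X$ are independent $N(0,I_d)$ vectors. Because $\mathcal E(X)$ depends only on $L$, the results hold for any nonsingular feature covariance.

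The letters $c,C$ denote positive absolute constants that may change between uses. We assume that $d$ is sufficiently large. *With high probability* (w.h.p.) means with probability tending to one as $d\to\infty$, uniformly in $n$. Fix a sufficiently large constant $K$, and set $n_\star=\lfloor c_\star d^2/\log d\rfloor$ for a sufficiently small constant $c_\star$.

For an $a\times b$ standard Gaussian matrix $G$, with probability at least $1-2e^{-t^2/2}$,
$$\big|\|Gw\|-\sqrt a\big|\le\sqrt b+t\quad\text{for all unit vectors }w \tag{1}$$
(Davidson and Szarek, 2001). Call $X$ *regular* if it has the following properties.

- **(R1)** $\frac n2I\preceq X^\top X\preceq2nI$.
- **(R2)** $\|X_T\|^2\le C(d+k\log(en/k))$ whenever $|T|\le k\le n$.
- **(R3)** $d/2\le\|x_i\|^2\le2d$ for all $i$.
- **(R4)** For every $P\in\mathbb R^n$, there is a symmetric matrix $D$ with $x_i^\top Dx_i=P_i$ for all $i$ and
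$$\|D\|\le C\big(d^{-1}\|P\|_\infty+d^{-3/2}\|P\|_2\big).$$

**Lemma 2.1 (Regularity).** *For $n\ge Kd$, properties (R1) and (R2) hold w.h.p. If also $n\le n_\star$, then $X$ is regular w.h.p.*

Properties (R1)–(R3) follow from (1) and union bounds. Appendix A proves (R4). On a regular design,
$$\frac\tau4\le H_{ii}\le4\tau,\qquad \|H_T\|\le\gamma_k:=\frac{C(d+k\log(en/k))}{n}\quad\text{for }|T|\le k. \tag{2}$$

## 3 A nearly optimal randomized mechanism

Until the end of Theorem 3.4, $X$ is regular and $Kd\le n\le n_\star$.

**Why lotteries over linear fits do not suffice.** The randomized mechanisms of Huang et al. return $Z=Ay$ for a report-independent random matrix $A$. A finite ratio forces $A$ to fix $L$, so $\operatorname{tr}A=d$. Squared-loss truthfulness at $y=e_i$ forces $\mathbb EA_{ii}^2=\mathbb EA_{ii}$. Since $\|Ae_i\|^2\ge A_{ii}^2/H_{ii}$, we obtain
$$\sum_i\mathbb E\|Ae_i-e_i\|^2\ge\frac{5n}4-2d,\qquad\text{whereas}\qquad\sum_i\operatorname{OPT}(e_i)=n-d.$$
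The ratio of such a lottery stays bounded away from one. We therefore start from a nonlinear fit.

### 3.1 A monotone robust fit

Set
$$m=\big\lceil n\tau^{1/3}\log^{-2/3}(1/\tau)\big\rceil,\qquad\gamma=\gamma_m,\qquad W(k)=\min\Big\{1,\frac1m+\frac{k^2}{m^2}\Big\}.$$
For large $K$, we have $d\le m\le n$, $\gamma\le1/15$, and
$$\gamma+\sqrt{d/m}\le C(\tau\log(1/\tau))^{1/3}. \tag{3}$$

We shrink large residuals according to their ranks. For $\rho\in\mathbb R^n$, define
$$\psi_i(\rho)=\operatorname{sgn}(\rho_i)\int_0^{|\rho_i|}W\big(\#\{j:|\rho_j|>u\}\big)\,du.$$
The *robust fit* $z(y)\in L$ solves $X^\top\psi(y-z)=0$. Write $\rho(y)=y-z(y)$.

**Lemma 3.1 (Accuracy and monotonicity).** *The robust fit exists, is unique, and is continuous and piecewise linear in $y$. It satisfies*
$$\|z-Hy\|^2\le2\gamma R^2,\qquad\|\rho\|^2\le2R^2.$$
*For fixed $y_{-i}$ and all but finitely many $y_i$, there is an integer $k\ge1$ with $k\rho_i^2\le\|\rho\|^2$ such that*
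$$\tfrac12W(k)H_{ii}\le\frac{\partial z_i}{\partial y_i}\le\tfrac32W(k)H_{ii}. \tag{4}$$

*Proof.* Consider a closed cone on which the signs of $\rho$ and the order $a_1\ge\dots\ge a_n$ of its magnitudes are fixed. Put $w_j=W(j)-W(j-1)$. Then $0\le w_j\le2j/m^2$, and $w_j=0$ for $j>m$. The agent $i$ of rank $k$ has
$$|\psi_i|=W(k)a_k+\sum_{j>k}w_ja_j. \tag{5}$$

Thus the continuous map $\chi(\rho)=\rho-\psi(\rho)$ is given on this cone by a matrix $J$ supported on the rows and columns of the top $m$ agents. The diagonal entries of $J$ lie in $[0,1]$. Its off-diagonal part has squared Frobenius norm at most $\sum_{j\le m}jw_j^2\le4$. Hence $\|J\|\le3$, and (2) gives $\|HJH\|\le3\gamma\le1/5$.

The defining equation is $z=Hy-H\chi(y-z)$. Its right side is a contraction on $L$, so it has a unique solution. When $\rho(y)$ lies in the given cone,
$$z=(I-HJH)^{-1}H(I-J)y. \tag{6}$$
The corresponding sets of profiles are finitely many closed polyhedral cones covering $\mathbb R^n$. This proves continuity and piecewise linearity.

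The vector $\chi(\rho)$ has at most $m$ nonzero entries and $|\chi_i|\le|\rho_i|$. Therefore $\|z-Hy\|^2\le\gamma\|\rho\|^2$. Together with $\|\rho\|^2=R^2+\|z-Hy\|^2$, this gives both accuracy bounds.

For (4), let $k$ be the rank of agent $i$, so that $k\rho_i^2\le\|\rho\|^2$. By (5),
$$(I-J)e_i=W(k)e_i+w_k\xi,$$
where $\xi$ has entries $\pm1$ on the $k-1$ higher-ranked agents and is zero elsewhere. We have $\|(I-HJH)^{-1}-I\|\le1/4$. In (6), the first term therefore contributes between $\frac34W(k)H_{ii}$ and $\frac54W(k)H_{ii}$ to the slope.

The second term vanishes for $k>m$. For $k\le m$, its contribution is at most $\frac54w_k\sqrt{H_{ii}k\gamma_k}$ in absolute value. Since $w_k/W(k)\le4k/(m+k^2)$, the ratio of this quantity to $W(k)H_{ii}$ is at most
$$\frac{Ck}{m+k^2}\Big(\sqrt k+k\sqrt{\frac{\log n}d}\Big)\le C\Big(m^{-1/4}+\sqrt{\frac{\log n}d}\Big)\le\frac14.\qquad\square$$

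### 3.2 Charging agents through variance

Fix $y_{-i}$ and view $z_i$ and $\rho_i$ as functions of agent $i$'s report $t$. By (2) and (4), $\rho_i(t)=t-z_i(t)$ has slope in $[1/2,1]$. It has a unique zero $t_0$, which depends only on $y_{-i}$. Define the *charge*
$$P_i(y)=2\int_{t_0}^{y_i}\rho_i(t)\,z_i'(t)\,dt. \tag{7}$$

**Lemma 3.2 (Charges are small and spread out).** *For all $y$ and $i$,*
$$0\le P_i(y)\le C\tau\min\{\rho_i(y)^2,\ R^2/m\}.$$

*Proof.* Nonnegativity follows from $z_i'\ge0$. By (6), the vector $\rho$ is $6$-Lipschitz in $t$. On the interval of integration, $|t-y_i|\le2|\rho_i(y)|$, so
$$\|\rho(t,y_{-i})\|\le13\|\rho(y)\|\le CR,$$
where $R$ is evaluated at $y$. When $|\rho_i(t)|=u$, the integer in (4) is consequently at most $CR^2/u^2$. Changing variables gives
$$P_i(y)\le C\tau\int_0^{|\rho_i(y)|}u\,\min\Big\{1,\frac1m+\frac{CR^4}{m^2u^4}\Big\}\,du.$$
The integral is at most $\rho_i(y)^2/2$. Splitting it at $u=R/\sqrt m$ and using $\rho_i(y)^2\le2R^2$ also bounds it by $CR^2/m$. $\square$

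It follows that $\|P\|_\infty\le C\tau R^2/m$ and $\|P\|_2\le C\tau R^2/\sqrt m$. Let $D(y)$ be the matrix of least Frobenius norm satisfying (R4) for $P(y)$. Since $m\ge d$,
$$\|D(y)\|\le\frac{CR^2}{n\sqrt{md}}.$$
This matrix may be indefinite, so we add a positive definite term. Take $\kappa=C/\sqrt{md}$ with $C$ sufficiently large. By (R1),
$$\Sigma(y):=D(y)+\kappa R^2(X^\top X)^{-1}\quad\text{satisfies}\quad0\preceq\Sigma(y)\preceq2\kappa R^2(X^\top X)^{-1}. \tag{8}$$
The added term depends on the reports and creates an incentive of its own. A small probability of returning OLS cancels that incentive exactly.

**Mechanism: Robust fit with shaped noise.** Draw $\eta$ uniformly from $\{-1,1\}^d$ and return
$$Z=\begin{cases}z(y)+X\Sigma(y)^{1/2}\eta,&\text{with probability }1/(1+\kappa),\\ Hy,&\text{with probability }\kappa/(1+\kappa).\end{cases} \tag{9}$$

**Lemma 3.3 (Strategyproofness).** *Under (9), the truthful report uniquely minimizes each agent's expected loss, whatever the others report.*

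*Proof.* Suppose agent $i$ has true label $v$ and reports $y_i=t$. Their variance in the first branch is $P_i+\kappa H_{ii}R^2$. Their expected loss, multiplied by $1+\kappa$, is therefore
$$\big[(z_i-v)^2+P_i\big]+\kappa\big[((Hy)_i-v)^2+H_{ii}R^2\big].$$
By (7), the first bracket has derivative $2(t-v)z_i'(t)$. Since $\partial_tR^2=2(t-(Hy)_i)$, the second has derivative $2(t-v)H_{ii}$. The loss is continuous and piecewise smooth, and $z_i'+\kappa H_{ii}>0$. It thus strictly decreases for $t<v$ and strictly increases for $t>v$. $\square$

**Theorem 3.4 (A cube-root upper bound).** *On a regular design with $Kd\le n\le n_\star$, mechanism (9) is SPIE. For every $y$, each of its outcomes satisfies*
$$\|Z-y\|^2\le\Big[1+C\Big(\frac dn\log\frac nd\Big)^{1/3}\Big]\operatorname{OPT}(y).$$

*Proof.* Lemma 3.3 gives truthfulness. By (8), $\|X\Sigma^{1/2}\eta\|^2\le2\kappa dR^2$. Lemma 3.1 then gives $\|Z-Hy\|^2\le4(\gamma+\kappa d)R^2$. Now use $\kappa d=C\sqrt{d/m}$ and (3). $\square$

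With more agents, we run the mechanism on a random subset. Appendix B proves the resulting bound.

**Corollary 3.5 (Large populations).** *For $n>n_\star$, w.h.p. $\mathcal E(X)\le Cd^{-1/3}\log^{2/3}d$.*

## 4 Lower bounds

Assume $n\ge Kd$. We first show that an accurate mechanism must let agents influence their own predictions. We then show that this influence is costly.

### 4.1 Accuracy requires influence

**A hard family of profiles.** In this section, $m\in[d,n]$ is an integer to be chosen, $\alpha=m/n$, and $T=[m]$. Independently draw $v\sim N(0,I_d/d)$ and a $d\times d$ matrix $B$ with independent $N(0,d^{-2})$ entries. Set
$$t_i=x_i^\top v+x_i^\top Bx_i,\qquad\phi=\tfrac12\tanh.$$
Given $v$ and $B$, draw independent signs $s_i$, $i\in T$, with means $\phi(t_i)$. Put $y_i=2+s_i$ on $T$ and $y_i=0$ elsewhere. Unless indicated otherwise, $X$ is held fixed in expectations.

For a function $f$ of the signs, let $\nabla_if$ be its value at $s_i=1$ minus its value at $s_i=-1$. Direct calculation gives
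$$\frac{\partial}{\partial t_i}\mathbb E[f\mid t]=\frac{\phi'(t_i)}2\mathbb E[\nabla_if\mid t],\qquad\mathbb E[(s_i-\phi(t_i))f\mid t]=\frac{1-\phi(t_i)^2}2\mathbb E[\nabla_if\mid t]. \tag{10}$$

For an SPIE mechanism with finite excess, define
$$\bar\beta(y)=\mathbb E[\beta\mid y],\qquad Q(y)=\mathbb E[\beta\beta^\top\mid y],\qquad\Delta_i=x_i^\top\nabla_i\bar\beta,\qquad\Gamma_i=x_i^\top(\nabla_iQ)x_i.$$
The two incentive constraints between labels $1$ and $3$ read $2\Delta_i\le\Gamma_i\le6\Delta_i$. In particular,
$$\Gamma_i\ge2\Delta_i\ge0. \tag{11}$$
We measure total influence by $\mathcal I=\sum_{i\in T}\mathbb E[\phi'(t_i)\Delta_i]$.

**Lemma 4.1 (Forced influence).** *There is a constant $c_0>0$ such that, w.h.p., every SPIE mechanism with excess $\varepsilon\le c_0\alpha$ satisfies $\mathcal I\ge c\,d\alpha$, and has $\operatorname{tr}Q(y)\le C\alpha^2$ at every profile in the family.*

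*Proof.* W.h.p., (R1) holds, $\|X_T\|\le3\sqrt m$, and at least half the agents in $T$ have $d/2\le\|x_i\|^2\le2d$. The last claim follows from (1) and Markov's inequality.

Since $R^2\le\|y\|^2\le9m$, every profile in the family satisfies
$$\|\beta^\star\|\le18\alpha,\qquad\mathbb E[\|\beta-\beta^\star\|^2\mid y]\le18\varepsilon\alpha.$$
This proves the trace bound.

Gaussian integration by parts in $v$, followed by (10), gives
$$\mathbb E\langle\bar\beta,v\rangle=\frac{\mathcal I}{2d},\qquad\mathbb E\langle\beta^\star,v\rangle=\frac1d\sum_{i\in T}H_{ii}\,\mathbb E\phi'(t_i).$$
At least half the agents in $T$ have $H_{ii}\ge\tau/4$ and $\operatorname{Var}(t_i)\le6$. As $\phi'>0$, the second expression is at least $c\alpha$. The two expressions differ by at most $\sqrt{18\varepsilon\alpha}$, because $\mathbb E\|v\|\le1$. Choosing $c_0$ small proves the influence bound. $\square$

### 4.2 Influence requires variance

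**Theorem 4.2 (Optimality of the cube root).** *For $n\ge Kd$, w.h.p.*
$$\mathcal E(X)\ge c\max\{(d/n)^{1/3},\ d^{-1/2}\}.$$

*Proof.* Suppose a mechanism has excess at most $c_0\alpha$. We bound its influence in two ways.

**Testing against the signs.** Let $\Lambda=\sum_{i\in T}(s_i-\phi(t_i))x_ix_i^\top$. By (10), (11), and $\phi'\le1/2$,
$$\mathcal I\le\frac34\sum_{i\in T}\mathbb E\Delta_i\le\mathbb E\langle Q,\Lambda\rangle\le C\alpha^2\,\mathbb E\|\Lambda\|. \tag{12}$$

We claim that $\mathbb E\|\Lambda\|\le C\sqrt{md}$ w.h.p. By symmetrization, it is at most $2\mathbb E_\eta\|M_\eta\|$, where $M_\eta=\sum_{i\in T}\eta_ix_ix_i^\top$ for independent uniform signs $\eta_i$. For fixed $\eta$, apply (1) to the two groups of rows with equal signs and integrate the tails. This gives
$$\mathbb E_X\Big(\|M_\eta\|-\Big|\sum_i\eta_i\Big|-C\sqrt{md}\Big)_+\le C\sqrt m.$$
Averaging over $\eta$ and applying Markov's inequality proves the claim with probability $1-O(d^{-1/2})$.

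Lemma 4.1 and (12) now give $d\alpha\le C\alpha^2\sqrt{md}$. Since $m=\alpha n$, this means $\alpha\ge c\tau^{1/3}$.

**Testing against the quadratic form.** Integration by parts in $B$, with (10) and (11), gives
$$\frac{\mathcal I}{d^2}\le\frac1{2d^2}\sum_{i\in T}\mathbb E[\phi'(t_i)\Gamma_i]=\mathbb E\langle Q,B\rangle\le C\alpha^2\,\mathbb E\|B\|\le\frac{C\alpha^2}{\sqrt d}.$$
Hence $\alpha\ge cd^{-1/2}$.

Thus excess at most $c_0\alpha$ is possible only if $\alpha\ge\alpha_0:=c_1\max\{\tau^{1/3},d^{-1/2}\}$, for an absolute constant $c_1\le1$. Choose $m=\lfloor\alpha_0n/2\rfloor$, which is at least $d$ when $K$ is large. Every SPIE mechanism then has excess greater than $c_0m/n$. $\square$

**Why a cube root?** Suppose the residual is carried by an $\alpha$ fraction of the agents. Ignoring the sizes of their labels costs an excess of order $\alpha$. Responding to them truthfully requires noise that costs order $\sqrt{d/(\alpha n)}$. The two costs meet at $\alpha=(d/n)^{1/3}$.

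### 4.3 Deterministic mechanisms

**Theorem 4.3 (Randomization is necessary).** *For $n\ge Kd$, w.h.p. every deterministic strategyproof mechanism has excess at least $c/\log(n/d)$.*

*Proof.* Put $\ell=\log(en/d)$ and $m=\lfloor c_2n/\ell\rfloor$ for a small constant $c_2$. Then $m\ge d$ for large $K$. Suppose the excess is at most $c_0\alpha$.

Let $z_i^\pm$ be agent $i$'s prediction when $s_i=\pm1$. Determinism gives $\Gamma_i=\Delta_i(z_i^++z_i^-)$. If $\Delta_i>0$, then (11) implies $z_i^++z_i^-\ge2$. Hence $z_i^+\ge1$ and $\Delta_i\le2z_i^+-2\le(z_i^+)^2$.

Let $A=\{i:Z_i\ge1\}$ and $a=\|Z_A\|^2\ge|A|$. Each sign is positive with conditional probability at least $1/4$, so $\mathcal I\le2\mathbb Ea$. By (R2) and Lemma 4.1,
$$a\le\|X_A\|^2\|\beta\|^2\le C\alpha^2\ell\,(d+|A|)\le C\alpha^2\ell\,(d+a).$$
For small $c_2$, this gives $a\le Cc_2\,d\alpha$, contradicting $\mathcal I\ge c\,d\alpha$. $\square$

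## 5 Few spare observations

It remains to treat designs with $n$ close to $d$. Here a deterministic mechanism is nearly optimal.

**Theorem 5.1 (The price of scarce data).** *Let $\nu=n-d\ge\log d$ and $n\le Kd$. W.h.p.,*
$$\frac{c\,n}{\nu\log(en/\nu)}\le\mathcal E(X)\le\frac{Cn}\nu.$$
*Unweighted absolute-loss minimization attains the upper bound.*

The upper bound follows from standard facts in compressed sensing. The lower bound integrates the quadratic envelope formula against Gaussian labels. Appendix C gives both proofs.

## 6 Conclusion and Discussion

On a Gaussian design with $Kd\le n\le d^2$, truthfulness under squared loss costs an excess of $(d/n)^{1/3}$, up to logarithms. Neither deterministic mechanisms nor report-independent lotteries over linear fits achieve this rate. The equality of deterministic and randomized guarantees on the worst design therefore fails on most designs.

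The main remaining gap is for $n\gg d^2$, where a covariance matrix has too few entries to charge every agent separately. As $n\to\infty$, we place the excess between $d^{-1/2}$ and $d^{-1/3}$, up to logarithms. We also leave open the logarithmic factors and the complexity of evaluating (9) exactly.

## A Fitting arbitrary charges

We prove (R4) by duality. Put $h=\lfloor d/2\rfloor$. Normalize the first and second blocks of $h$ coordinates of $x_i$ to obtain independent uniform unit vectors $u_i,v_i\in\mathbb R^h$. Define
$$\Phi(\lambda)=\Big\|\sum_i\lambda_iu_iv_i^\top\Big\|_*,\qquad N(\lambda)=\min_{a+b=\lambda}\big(\|a\|_1+\sqrt h\,\|b\|_2\big).$$
The norm dual to $N$ is $N^*(P)=\max\{\|P\|_\infty,\|P\|_2/\sqrt h\}$. We show that, w.h.p.,
$$\Phi(\lambda)\ge cN(\lambda)\quad\text{for every }\lambda\in\mathbb R^n. \tag{13}$$

We use concentration on products of unit spheres in $\mathbb R^h$ (Ledoux, 2001). A function that is $\ell$-Lipschitz in the Euclidean product metric deviates from its mean by more than $t$ with probability at most $2e^{-cht^2/\ell^2}$. As a function of the vectors indexed by a set $S$, $\Phi(\lambda)$ is $\sqrt2\|\lambda_S\|_2$-Lipschitz.

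**The mean.** The triangle inequality and $\|\cdot\|_*\le\sqrt h\|\cdot\|_F$ give $\mathbb E\Phi(\lambda)\le N(\lambda)$.

For the reverse bound, choose $P$ with $N^*(P)=1$ and $\langle P,\lambda\rangle=N(\lambda)$. Put $M=\sum_iP_iu_iv_i^\top$. For unit vectors $a,b$, the summands of $a^\top Mb$ are independent and centered, with subexponential norms at most $C|P_i|/h$. Bernstein's inequality gives
$$\mathbb P(|a^\top Mb|>t)\le2e^{-ch\min\{t,t^2\}}.$$
A union bound over two $1/4$-nets of the sphere yields $\mathbb E\|M\|^2\le C$. Consequently,
$$N(\lambda)=\mathbb E\Big\langle M,\sum_i\lambda_iu_iv_i^\top\Big\rangle\le C\big(\mathbb E\Phi(\lambda)^2\big)^{1/2}.$$
Concentration gives $\operatorname{Var}\Phi(\lambda)\le C\|\lambda\|_2^2/h\le CN(\lambda)^2/h$. Thus $\mathbb E\Phi(\lambda)\ge cN(\lambda)$.

**Sparse vectors.** Let $s=\lfloor ch/\log n\rfloor$ with $c$ small. By (1) and a union bound, w.h.p. every matrix formed from $s$ of the columns $u_i$, or from $s$ of the columns $v_i$, has least singular value at least $1/2$. Call this event $\mathcal G$. On $\mathcal G$, every $s$-sparse $\lambda$ satisfies $\Phi(\lambda)\ge\|\lambda\|_1/4$.

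**A fixed vector.** Suppose $N(\lambda)=1$. Let $T$ index its $s$ largest magnitudes, and write $\lambda=\lambda_T+\lambda'$. Testing against the signs on $T$ gives $\|\lambda_T\|_1\le1$, and hence $\|\lambda'\|_\infty\le1/s$. Also,
$$\|\lambda'\|_2\le s^{-1/2}.$$
Otherwise $P=\sqrt s\,\lambda'/\|\lambda'\|_2$ would have $N^*(P)\le1$ and $\langle P,\lambda\rangle>1$.

Let $F$ be the conditional mean of $\Phi(\lambda)$ given the vectors indexed by $T$. The remaining matrix sum has a symmetric distribution, so
$$\max\{\Phi(\lambda_T),\mathbb E\Phi(\lambda')\}\le F\le\Phi(\lambda_T)+\mathbb E\Phi(\lambda')\le2.$$
Since $\|\lambda_T\|_1+N(\lambda')\ge1$, the preceding two steps give $F\ge2\delta$ on $\mathcal G$, for an absolute constant $\delta\in(0,1]$. Conditional concentration gives
$$\mathbb P(|\Phi(\lambda)-F|>\delta)\le2e^{-chs}.$$

**All vectors.** The unit sphere of $N$ has a $(\delta/8)$-net in that norm with at most $C^n$ points. We have $hs\ge cd^2/\log d$ and $n\le n_\star$. For small $c_\star$, a union bound therefore shows that w.h.p. $\delta\le\Phi\le3$ on the net. Since $\Phi$ is a seminorm, approximation by net points first gives $\Phi\le4$ on the whole sphere, and then $\Phi\ge\delta/2$. This proves (13).

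**Duality.** By (13), the functional $\sum_i\lambda_iu_iv_i^\top\mapsto\langle\lambda,P\rangle$ is well defined and has norm at most $CN^*(P)$ with respect to $\|\cdot\|_*$. Hahn–Banach gives a matrix $M$ with $u_i^\top Mv_i=P_i$ for all $i$ and $\|M\|\le CN^*(P)$.

W.h.p., the two blocks of every $x_i$ have lengths $a_i,b_i\ge\sqrt d/2$. Apply the last conclusion to the values $P_i/(a_ib_i)$. Place $M/2$ and $M^\top/2$ in the corresponding off-diagonal blocks of $D$, with zeros elsewhere. This proves (R4). $\square$

## B Subsampling large populations

We prove Corollary 3.5. By Lemma 2.1 and Markov's inequality, the following hold w.h.p.:

- $X$ satisfies (R1).
- At least half of the subsets $S$ of size $n_\star$ have $X_S$ regular.
- $\sum_i\|x_i\|^2\mathbf 1\{\|x_i\|^2>2d\}\le n/d$.

Choose $S$ uniformly among the regular subsets, run (9) on it, and use the resulting coefficients $\beta$ for everyone. The choice of $S$ ignores the reports, and agents outside $S$ have no influence. The mechanism is therefore SPIE. Restricting to regular subsets at most doubles the expectation of any nonnegative quantity.

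Let $\beta_S^\star$ be OLS on $S$, and let $\varepsilon_\star=Cd^{-1/3}\log^{2/3}d$ be the excess in Theorem 3.4 at size $n_\star$. The optimum on $S$ is at most $\|r_S\|^2$, so
$$n\,\mathbb E\|\beta-\beta_S^\star\|^2\le\frac{2n}{n_\star}\varepsilon_\star\,\mathbb E\|r_S\|^2\le4\varepsilon_\star R^2.$$

Put $a_i=r_ix_i\mathbf 1\{\|x_i\|^2\le2d\}$. For regular $S$,
$$\beta_S^\star-\beta^\star=(X_S^\top X_S)^{-1}\sum_{i\in S}a_i.$$
Since $X^\top r=0$, Cauchy–Schwarz and the third property give $\|\sum_ia_i\|^2\le nR^2/d$. For an unrestricted uniform subset,
$$\mathbb E\Big\|\sum_{i\in S}a_i\Big\|^2\le\frac{n_\star^2}{n^2}\cdot\frac{nR^2}d+\frac{n_\star}n\cdot2dR^2.$$
Hence $n\,\mathbb E\|\beta_S^\star-\beta^\star\|^2\le C(1/d+d/n_\star)R^2$. Combining the two estimates with (R1) gives excess at most $C\varepsilon_\star$. $\square$

## C The price with few spare observations

### C.1 The upper bound

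Absolute-loss minimization, with ties broken by $\|\beta\|^2$, is group-strategyproof (Chen et al., 2018, Theorem 1). Let $\hat r$ be its residual.

Suppose first that $n\ge2d$. By Kashin's (1977) theorem, a uniformly random subspace $L$ of dimension at most $n/2$ satisfies $\|z\|\le C\|z\|_1/\sqrt n$ for all $z\in L$, w.h.p. Since $\hat r-r\in L$ and $\|\hat r-r\|_1\le2\|r\|_1\le2\sqrt nR$, the ratio is bounded by a constant.

Now suppose $\nu\le n/2$. Represent $L$ as the kernel of a $\nu\times n$ matrix $A$ with independent $N(0,1/\nu)$ entries, and put $s=\nu/\log(en/\nu)$. With probability $1-Ce^{-c\nu}$, the following quotient and robust null space properties hold (Wojtaszczyk, 2010; Foucart and Rauhut, 2013, Chapters 6, 9 and 11):

- Every $b\in\mathbb R^\nu$ equals $Aw$ for some $w$ with $\|w\|_1\le C\sqrt s\,\|b\|$.
- Every $w\in\mathbb R^n$ satisfies $\|w\|\le C\|w\|_1/\sqrt s+C\|Aw\|$.

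The residual $\hat r$ minimizes $\|w\|_1$ subject to $Aw=Ar$. These properties give $\|\hat r\|\le C\|Ar\|$, and (1) gives $\|A\|^2\le Cn/\nu$ w.h.p.

### C.2 The lower bound

Consider an SPIE mechanism with ratio $a=1+\varepsilon$. Put $g_i(y)=\mathbb E(Z_i-y_i)^2$ and $\bar r=y-\mathbb EZ$. Truthfulness makes $y_i^2-g_i(y)$ a supremum of affine functions of $y_i$, with subgradient $2\mathbb EZ_i$. Hence $g_i$ is locally Lipschitz in $y_i$, and
$$\partial_ig_i=2\bar r_i\quad\text{almost everywhere on each coordinate line}. \tag{14}$$
This is the quadratic envelope formula used by Huang et al. (2026).

**A bound for high leverage.** Let $\ell=\max_i(1-H_{ii})$. We show that, on any design with $n>d$,
$$a\ge\frac c{\ell\log(e/\ell)}. \tag{15}$$
We may assume $a\le1/\ell$. Draw $\xi\sim N(0,I_n)$ and set $y=(I-H)\xi+\sigma H\xi$. Let $f$ be the odd function with $f(t)=\min\{t,(2\theta-t)_+\}$ for $t\ge0$, applied coordinatewise to vectors.

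Each $r_i$ is a centered Gaussian with variance $1-H_{ii}\le\ell$, and these variances sum to $\nu$. Taking $\theta^2=C\ell\log(e/\ell)$ therefore ensures $\mathbb E\|r-f(r)\|^2\le\nu\ell/4$. We have $\langle\bar r,r\rangle=R^2$ and $\|\bar r\|^2\le aR^2$. Cauchy–Schwarz gives
$$\mathbb E\langle\bar r,f(r)\rangle\ge\nu-\sqrt{a\nu\cdot\nu\ell/4}\ge\nu/2.$$

On the other hand, (14) and Gaussian integration by parts in $y_i$ give
$$2\,\mathbb E[\bar r_if(r_i)]=\mathbb E\Big[g_i\Big(f(r_i)\big(r_i+\sigma^{-1}(H\xi)_i\big)-(1-H_{ii})f'(r_i)\Big)\Big].$$
Sum over $i$, using $tf(t)\le\theta^2$, $|f'|\le1$, and $\sum_ig_i\le aR^2$. Letting $\sigma\to\infty$ yields $\nu\le(\theta^2+\ell)a\nu$, which proves (15).

For Gaussian $X$, each $1-H_{ii}$ has the $\operatorname{Beta}(\nu/2,d/2)$ distribution. Since $\nu\ge\log d$ and $n\le Kd$, a union bound gives $\ell\le C\nu/n$ w.h.p. Thus (15) proves the lower bound in Theorem 5.1 whenever $\nu/n$ is below a sufficiently small constant.

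**A bound for intermediate leverage.** In the remaining case, $\ell_1=1-H_{11}$ is bounded away from $0$ and $1$ w.h.p., and it suffices to show $\varepsilon\ge c$. Assume $\varepsilon\le1$.

At $y=te_1$, accuracy gives $\mathbb E(Z_1-(Hy)_1)^2\le\varepsilon t^2$. Integrating (14) from $t=0$, where $g_1=0$, gives
$$\ell_1-\sqrt\varepsilon\le g_1(e_1)\le(\ell_1+\sqrt\varepsilon)^2\le\ell_1^2+3\sqrt\varepsilon.$$
Hence $4\sqrt\varepsilon\ge\ell_1(1-\ell_1)\ge c$, completing the proof of Theorem 5.1. $\square$
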